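# When Does the Mixture Regression Criterion Mistake Curvature for Clusters?

Claude

*Autonomous unpublished manuscript*

The mixture regression criterion (MRC) of Naik, Shi, and Tsai uses a clustering penalty to guard against spurious components. We ask whether the guard holds when the data contain no subpopulations but follow one nonlinear regression. We consider a real-analytic mean function, covariates with a bounded density on a cube, normal errors with standard deviation $s$, and maximum likelihood fits with up to $K_{\max}$ components. The large-sample answer depends on the rank of the Hessian of the mean function. At rank one, the MRC retains at least a constant multiple of $\min(K_{\max},s^{-1/2})$ components. At rank three or more, with component variances constrained to be equal or nearly equal, the number retained is bounded uniformly in $K_{\max}$ and in small $s$. Under an arbitrary fixed bound on the variance ratios, multiplying the clustering penalty by any $\lambda>1$ gives such a bound at rank two or more, and any $\lambda>2$ gives it at every rank. Neither threshold can be lowered. Rank two with the original penalty remains open.

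KEY WORDS: Clustering penalty; Hessian rank; Integrated completed likelihood; Misspecification; Mixture models; Model selection.

## 1. INTRODUCTION

In marketing, psychology, and medicine, the components of a fitted mixture regression are usually read as groups that respond differently to the explanatory variables. A second reading is always available: there is one group, its response is curved, and several hyperplanes are needed to follow it. Bauer and Curran (2004) identified nonlinearity as a source of spurious latent classes. Criteria such as the AIC and BIC offer no protection, because in large samples they choose a candidate that is closest to the truth in Kullback–Leibler divergence (see Nguyen and Nguyen 2025).

The mixture regression criterion (MRC) of Naik, Shi, and Tsai (2007) might do better, because its clustering penalty grows in proportion to the sample size. Their theory, however, takes the truth to be a mixture of linear regressions. The closely related integrated completed likelihood (ICL) of Biernacki, Celeux, and Govaert (2000) has been studied under misspecification. Baudry (2015) proved consistency for a related minimum contrast procedure on compact parameter spaces. Dumont (2022, thm. 4.1) proved that minimizers of a classification entropy use finitely many components when the component densities are bounded above and below. Both results change the estimator, and for normal components both need a fixed floor on the variances. Neither covers the MRC as it is defined, where the likelihood is maximized and only the ratios of the variances are restricted. All variances can then shrink together as hyperplanes are added.

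We study whether the clustering penalty stops this process. The answer depends on the number of directions in which the mean function is curved. With one direction, the number of retained components is unbounded as the noise decreases. With three or more directions and nearly equal component variances, it stays bounded. In the latter case the penalty and the improvement in fit can balance to leading order, so the proof requires a fine description of near-optimal mixtures. For arbitrary fixed variance ratio bounds, we also find the exact thresholds for the weight on the penalty that protects against all analytic mean functions, and against all those curved in at least two directions.

Section 2 states the results, Section 3 applies them to familiar mean functions, and Section 4 lists the cases left open. The proofs are in the Appendixes.

## 2. THE MIXTURE REGRESSION CRITERION UNDER A NONLINEAR MEAN

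We first specify the models and the estimator, then derive the limit of the criterion and state four theorems.

### 2.1 Model Structure

The data are $n$ independent copies of $(X,Y)$, where

$$Y=m(X)+s\varepsilon,\qquad 0<s\le1,\tag{1}$$

$X$ takes values in $\Omega=[0,1]^q$, and $\varepsilon\sim \mathrm N(0,1)$ is independent of $X$. Let $\phi_\sigma$ be the $\mathrm N(0,\sigma^2)$ density and $\phi=\phi_1$. The candidate model $(K,S)$ has density

$$f(y\mid x;\theta)=\sum_{k=1}^K\alpha_k\phi_{\sigma_k}(y-a_k-b_k'x),\tag{2}$$

where $\alpha_k\ge0$, $\sum_k\alpha_k=1$, and each $b_k$ vanishes outside the set of variables $S\subset\{1,\dots,q\}$. Each component thus has $p=|S|+1$ coefficients. Following Hathaway (1985) and Naik et al. (2007), we require $\min_{k,l}\sigma_k/\sigma_l\ge c$ for a given $c\in(0,1]$. The parameters are otherwise unrestricted.

### 2.2 Model Estimation

Given estimates $\hat\theta$ and a multiplier $\lambda\ge0$, let

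$$\mathrm{MRC}_\lambda=\sum_{k}\hat n_k\log\hat\sigma_k^2+\sum_k\frac{\hat n_k(\hat n_k+p)}{\hat n_k-p-2}-2\lambda\sum_k\hat n_k\log\hat\alpha_k.\tag{3}$$

Here $\hat n_k=n\hat\alpha_k$, as at any fixed point of the EM algorithm, and $0\log0=0$. A nonpositive denominator is replaced by $.01$. The original MRC is $\mathrm{MRC}_1$. Let $(\hat K_\lambda,\hat S_\lambda)$ minimize (3) over all $S$ and all $K\le K_{\max}$.

### 2.3 Limit of the Criterion

We make three assumptions throughout.

*Assumption 1.* $X$ has a bounded density $p_X$ on $\Omega$.

*Assumption 2.* The function $m$ is real analytic on a connected neighborhood of $\Omega$ and is not affine.

*Assumption 3.* For each candidate, $\hat\theta$ maximizes the constrained log-likelihood to within $o_p(n)$.

Put $\ell(\theta)=E\log f(Y\mid X;\theta)$. We call its maximizers *population fits* and denote their set by $\Theta^*(K,S)$. Let $\tau_k$ be the posterior probability of component $k$ at $(X,Y)$, and define

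$$H=-\sum_k\alpha_k\log\alpha_k,\qquad M_\lambda(\theta)=\sum_k\alpha_k\log\sigma_k^2+2\lambda H.\tag{4}$$

**Proposition.** Population fits exist, and each satisfies

$$M_1=-2\ell-2E\sum_k\tau_k\log\tau_k-\log(2\pi e).\tag{5}$$

For fixed $s$ and $K_{\max}$, with probability tending to 1 as $n\to\infty$,

$$\min_{\Theta^*(\hat K_\lambda,\hat S_\lambda)}M_\lambda\le\max_{\Theta^*(K,S)}M_\lambda\quad\text{for all }S\text{ and all }K\le K_{\max}.\tag{6}$$

The proof is in Appendix A. Identity (5) is the familiar relation between the mixture and classification likelihoods (Hathaway 1986).

### 2.4 Number of Components Retained

Define the *curvature rank*

$$d=\max_{x\in\Omega}\operatorname{rank}\nabla^2m(x).$$

In each theorem, $n\to\infty$ with $s$ and $K_{\max}$ fixed. The constants may depend on $m$, $p_X$, $c$, and $\lambda$, but not on $s$ or $K_{\max}$.

**Theorem 1.** Let $d=1$, $c\in(0,1]$, and $0\le\lambda<2$. There is $A>0$ such that, for all $s\in(0,1]$ and all $K_{\max}$,

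$$P\{\hat K_\lambda\ge A\min(K_{\max},s^{-1/2})\}\to1.$$

**Theorem 2.** Let $d\ge3$. There are $c_0<1$, $s_0>0$, and $K^*<\infty$, depending only on $m$ and $p_X$, such that for all $c\in[c_0,1]$, all $s\le s_0$, and all $K_{\max}$,

$$P(\hat K_1\le K^*)\to1.$$

**Theorem 3.** Let $c\in(0,1]$. Suppose that $\lambda>2$, or that $d\ge2$ and $\lambda>1$. There are $s_0>0$ and $K^*<\infty$ such that $P(\hat K_\lambda\le K^*)\to1$ for all $s\le s_0$ and all $K_{\max}$.

Theorem 1 shows that the threshold 2 in Theorem 3 cannot be lowered. A single omitted interaction shows the same for the threshold 1.

**Theorem 4.** Let $X$ be uniform on $[0,1]^2$, $m(x)=x_1x_2$, and $c\in(0,1]$. Then $M_1$ is bounded above on $\Theta^*(K,\{1,2\})$, uniformly in $s$ and $K\le1/s$. If $0\le\lambda<1$, there is $A>0$ such that, with $\bar K=\min(K_{\max},\lfloor1/s\rfloor)$,

$$P\{\hat K_\lambda\ge A\bar K(\log e\bar K)^{-1/(1-\lambda)}\}\to1.$$

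Appendixes B–E contain the proofs. Four remarks explain the results and relate them to other criteria.

*Remark 1.* Here is the geometric intuition. With equal weights and variances, $M_1=2\log(K\sigma)$. The MRC therefore measures the total width of $K$ slabs covering the regression surface, as in Tarski's plank problem (Bang 1951). Away from degenerate points, a slab of width $\sigma$ can hold a fraction of order $\sigma^{1/2}$ of the surface when $d=1$. The fraction is at most of order $\sigma\log(1/\sigma)$ when $d=2$, and of order $\sigma$ when $d\ge3$. For $d\ge3$, this shows only that $M_1$ is bounded below, which does not bound its minimizer.

*Remark 2.* To prove Theorem 2, we show that $M_1\to\infty$ along population fits as $K\to\infty$, $s\to0$, and $c\to1$. A nearly optimal mixture must be locally almost constant along the surface. We prove that it is then almost constant across the surface as well, which forces all posterior probabilities to be small. By the first assertion of Theorem 4, this divergence can fail at rank two.

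*Remark 3.* The orders chosen by the AIC and BIC are unbounded as $K_{\max}\to\infty$ and $s\to0$, whatever the rank. Indeed, with probability tending to 1 they select a candidate with the largest value of $\max\ell$. If its order stayed bounded, the largest candidate would have population fits with bounded $H$. This contradicts (B.6) and Lemma C.1.

*Remark 4.* At an exact maximizer of the likelihood, the sample version of (5) shows that the ICL computed with posterior probabilities equals $nM_1(\hat\theta)+n\log(2\pi e)+O(\log n)$. Hence (6), and with it Theorem 1 for $\lambda=1$ and Theorem 2, also hold for this form of the ICL.

## 3. EXAMPLES

### 3.1 Common Mean Functions

A nonlinear single-index model $a+b'x+h(\gamma'x)$ has $d=1$. Theorem 1 therefore covers every analytic nonlinear regression on one covariate, and a single omitted quadratic term among any number of linear terms. An additive model has rank equal to its number of nonlinear terms, so three omitted quadratic terms fall under Theorem 2. So do $x_1x_2x_3$ and $x_1x_2+x_3x_4$.

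Next consider a multiplicative sales response $m(x)=\prod_i(1+x_i)^{\gamma_i}$ with positive elasticities. Its Hessian has the rank of $\operatorname{diag}(\gamma)-\gamma\gamma'$, which is $q-1$ if $\sum_i\gamma_i=1$ and $q$ if $\sum_i\gamma_i<1$. With two inputs and constant returns, the MRC can divide a homogeneous market into arbitrarily many segments. With three inputs and decreasing returns, Theorem 2 applies.

### 3.2 Nearly Degenerate Curvature

A bounded order need not be 1. Let $m(x)=x_1^2+\delta(x_2^2+x_3^2)$ with $0<\delta\le1$, so that $d=3$. Integration over $x_1$ gives (B.1) with $i=1$ and $w=1$, uniformly in $\delta$. Moreover, $K$ tangents to $x_1^2$ approximate $m$ to within $O(K^{-2}+\delta)$. The proof of Theorem 1 then gives $\hat K_1\ge A\min\{K_{\max},(s+\delta)^{-1/2}\}$ with probability tending to 1, where $A$ does not depend on $\delta$. Thus $K^*$ must depend on $m$.

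## 4. CONCLUDING REMARKS

When the mean is curved in one direction and the noise is small, the MRC reports many groups where there is one. Multiplying the clustering penalty by more than two bounds the order for every mean function considered here, although a heavier penalty also makes genuine groups harder to retain.

Three questions remain open. The first is the behavior of the original MRC at rank two. The second is whether Theorem 2 holds for small $c$, such as the value $.1$ used by Naik et al. (2007). Our argument does not extend, because narrower normal components can complement a wide one to form a constant. The third is to obtain results in which $s$ and $K_{\max}$ vary with $n$ at explicit rates, together with an upper bound matching Theorem 1.

## APPENDIX A: PROOF OF THE PROPOSITION

In all the Appendixes, $\beta=(a,b)$, $r_\beta(x)=m(x)-a-b'x$, $r_k=r_{\beta_k}$, and $R_k=r_k(X)+s\varepsilon$. For a mixture, $\sigma$ denotes $\max_k\sigma_k$.

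A slab $\{|y-a-b'x|\le\eta\}$ has probability at most $\eta/s$. Take $\eta=s/(4K)$. Unions of $K$ slabs form a Vapnik–Chervonenkis class, so with probability tending to 1 none contains more than half of the sample. Both $\ell$ and the average log-likelihood are then at most $-\log(c\sigma)-\eta^2/(4\sigma^2)$. We may therefore confine $\sigma$ to a compact subinterval of $(0,\infty)$.

Compactify the range of each $\beta_k$ by adding its sphere of directions, and give a component at infinity the density 0. Any fixed direction has nonzero inner product with $(1,X)$ almost surely. Hence $\log f$ is bounded above and, at each parameter value, almost surely upper semicontinuous. So $\ell$ attains its maximum on a compact set. A maximizer puts no weight at infinity, since transferring that weight would increase $\ell$.

These are the conditions of Wald's consistency theorem (van der Vaart 1998, thm. 5.14), by which $\hat\theta$ approaches the set of maximizers in probability. Its proof also shows that the maximal average log-likelihood tends to $\max\ell$.

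The function $M_\lambda$ is continuous, and the second term of (3) is at least $n$. Thus every candidate satisfies

$$\mathrm{MRC}_\lambda/n\ge1+\min_{\Theta^*}M_\lambda-o_p(1).$$

Given $(K,S)$, let $K'\le K$ be the smallest order with the same maximal $\ell$. The weights in $\Theta^*(K',S)$ are positive, and bounded away from 0 by compactness. The second term of (3) for $(K',S)$ is therefore $n+o_p(n)$. Adding zero weights embeds $\Theta^*(K',S)$ in $\Theta^*(K,S)$, so

$$\mathrm{MRC}_\lambda(K',S)/n\le1+\max_{\Theta^*(K,S)}M_\lambda+o_p(1).$$

There are finitely many candidates, and (6) follows.

At a population fit, stationarity in the weights gives $E\tau_k=\alpha_k$. Multiplying all $\sigma_k$ by one factor preserves the constraint, so $E\sum_k\tau_kR_k^2/\sigma_k^2=1$. Taking expectations in

$$\log f=\sum_k\tau_k\{\log\alpha_k+\log\phi_{\sigma_k}(R_k)-\log\tau_k\}$$

yields (5). ∎

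## APPENDIX B: PROOF OF THEOREM 1

We use two results from Bierstone and Milman (1988, thms. 3.14 and 0.1). First, the fibers of an analytic map, restricted to a compact cube, have a uniformly bounded number of connected components. Second, a closed subanalytic set is the image of an analytic manifold of the same dimension under a proper analytic map.

We begin with a weighted sublevel set estimate of a standard kind. Put

$$\omega_1(t)=t^{-1/2},\qquad\omega_2(t)=\log(e+1/t),\qquad\omega_3(t)=1.$$

**Lemma B.1.** Let $i\le\min(d,3)$, let $J$ be an $i\times i$ minor of $\nabla^2m$ that is not identically zero, and let $w=|J|^3$. Then $E|\log w(X)|<\infty$, and for all $\beta$ and $t>0$,

$$\int_\Omega w\,\phi_t(r_\beta)\,dx\le C\omega_i(t).\tag{B.1}$$

If $i=3$, then for $\delta\le1$ and for sufficiently large $|b|$, respectively,

$$\int_{\Omega\cap\{|\nabla r_\beta|\le\delta\}}w\,\phi_t(r_\beta)\,dx\le C\delta,\qquad\int_\Omega\phi_t(r_\beta)\,dx\le C/|b|.\tag{B.2}$$

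*Proof.* The logarithm of the modulus of a nonzero analytic function is locally integrable, which gives the first assertion.

Let $\Omega'$ be a slightly larger cube. Map $x$ to the derivatives of $m$ indexed by the rows of $J$, together with the coordinates not indexed by its columns. This map has Jacobian $\pm J$ and boundedly many regular preimages of each point. The area formula gives

$$\int_{\Omega'}|J|\,1\{|\nabla r_\beta|\le2\delta\}\,dx\le C\delta^i.$$

For $\delta\le1$, take a grid of cubes whose side is a small constant times $\delta$. Let $Q$ be a grid cube meeting $\{x\in\Omega:\delta/2<|\nabla r_\beta|\le\delta\}$. Throughout $Q$ we have $|\nabla r_\beta|\le2\delta$, and one fixed partial derivative has modulus at least $\delta/(4\sqrt q)$. Therefore

$$\int_Q\phi_t(r_\beta)\,dx\le C|Q|\min(t^{-1},\delta^{-2}),\qquad\sup_Qw\le C\Big(\inf_Q|J|+\delta^3\Big).$$

These cubes together contribute at most $C\delta^i\min(t^{-1},\delta^{-2})$. Cubes of fixed size show in the same way that $\{|\nabla r_\beta|>1\}$ contributes at most $C\min(t^{-1},1)$. The set $\{\nabla r_\beta=0\}$ is null. Summing over dyadic $\delta$ proves (B.1) and the first part of (B.2). For large $|b|$, one partial derivative has modulus at least $|b|/(2\sqrt q)$ on all of $\Omega$, which proves the second part. ∎

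Averaging over $\varepsilon$ replaces $\sigma_k^2$ by $\sigma_k^2+s^2$. Hence, by Jensen's inequality, every candidate mixture satisfies

$$\ell\le\log E(wf)-E\log w\le\log\omega_i(\sigma)+C.\tag{B.3}$$

The ratio constraint gives

$$M_\lambda=2\log\sigma+2\lambda H+O(1)=\lambda M_1+2(\lambda-1)\log(1/\sigma)+O(1).\tag{B.4}$$

At a population fit, (5) and (B.3) give $M_1\ge-2\log\omega_i(\sigma)-C$. Consequently,

$$\begin{aligned}\log(1/\sigma)&\le H+\log\omega_i(\sigma)+C,\\ M_\lambda&\ge2(\lambda-1)\log(1/\sigma)-2\lambda\log\omega_i(\sigma)-C.\end{aligned}\tag{B.5}$$

The choice $i=1$ is available at every rank and yields

$$\log(1/\sigma)\le2H+C,\qquad M_\lambda\ge(\lambda-2)\log(1/\sigma)-C.\tag{B.6}$$

Now let $d=1$. We claim that for every $K$ there are $K$ hyperplanes with $\min_k|r_k|\le CK^{-2}$ on $\Omega$.

The tangent hyperplane at $x$ has coefficients $B(x)=(m-x'\nabla m,\nabla m)$. The differential of $B$ has the rank of $\nabla^2m$, and its range is orthogonal to $(1,x)$. Thus $B(\Omega)$ is a compact subanalytic set of dimension one. It is a smooth curve outside a finite set, and it is the image of finitely many circles under an analytic map $\vartheta$.

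For almost every $x$, the point $B(x)$ is a smooth point of this curve, and the tangent line there is the range of $dB(x)$. If $\vartheta(t_0)=B(x)$, then $t\mapsto r_{\vartheta(t)}(x)$ and its first derivative vanish at $t_0$. The second derivative is uniformly bounded. Equally spaced points on the circles therefore prove the claim, after enlarging $C$ to cover small $K$.

Take $K=\min(K_{\max},\lfloor s^{-1/2}\rfloor)$ and include all variables. These hyperplanes, with equal weights and standard deviation $K^{-2}$, achieve $\ell\ge\log K-C$. By (B.3), every population fit has $\sigma\le CK^{-2}$, and so

$$M_\lambda\le-(4-2\lambda)\log K+C.$$

By (B.6) and $H\le\log\hat K_\lambda$, every population fit of the selected model has $M_\lambda\ge-(4-2\lambda)\log\hat K_\lambda-C$. Theorem 1 follows from (6). ∎

## APPENDIX C: PROOFS OF THEOREMS 2 AND 3

Fix $S$. Let $\theta_j$ be population fits with $K_j\to\infty$, $s_j\to0$, and constraint constants $c_j$. For Theorem 3 take $c_j=c$, and for Theorem 2 let $c_j\to1$. The value of $M_\lambda$ at the one-component fit is bounded above for $s\le1$. By (6), both theorems follow if $M_\lambda(\theta_j)\to\infty$ for every such sequence.

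Let $\mathcal F$ be the convex set of functions $F(x)=\sum_k\alpha_k\phi_{\sigma_k}(r_k(x))$, with any finite order, any variances, and slopes supported on $S$. Put

$$\Lambda=\sup_{F\in\mathcal F}E\log F(X).$$

Part (a) of the next lemma is the usual description of a likelihood maximizer over a convex class (Lindsay 1983; Li 1999).

**Lemma C.1.** (a) Suppose that $\Lambda<\infty$. There is a function $F^*$ such that $\log F_j(X)\to\log F^*(X)$ in $L^1$ whenever $F_j\in\mathcal F$ and $E\log F_j(X)\to\Lambda$. For all admissible $\beta$ and all $t>0$,

$$\Gamma(\beta,t):=E\{\phi_t(r_\beta(X))/F^*(X)\}\le1.\tag{C.1}$$

(b) Whether or not $\Lambda$ is finite, $\ell(\theta_j)\to\Lambda$, and the largest standard deviation of $\theta_j$ tends to 0.

*Proof.* (a) For $F,G\in\mathcal F$, convexity gives

$$E\log\cosh\{\tfrac12\log(F/G)\}\le\Lambda-\tfrac12(E\log F+E\log G).$$

The logarithms of any maximizing sequence are therefore Cauchy in $L^1$, with a common limit. Passing to the limit in $E\log\{(1-\eta)F_j+\eta G\}\le\Lambda$ gives $E\log\{1+\eta(G/F^*-1)\}\le0$. Divide by $\eta$ and apply Fatou's lemma as $\eta\to0$ to obtain (C.1).

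(b) The function $F_j(x)=E\{f(Y\mid X;\theta_j)\mid X=x\}$ lies in $\mathcal F$, so

$$\ell(\theta_j)\le E\log F_j(X)\le\Lambda.\tag{C.2}$$

A normal density is a location mixture of narrower normal densities. Hence each member of $\mathcal F$ is a uniform limit on $\Omega$ of members with a common variance. Any fixed mixture of the latter kind is eventually a candidate, and its $\ell$ tends to $E\log F$ as $s\to0$. Thus $\ell(\theta_j)\to\Lambda$.

Since $\ell\le-\log(c_j\sigma)$, the standard deviations are bounded, and they tend to 0 if $\Lambda=\infty$. Suppose that $\Lambda<\infty$. By (C.1), $1/F^*(X)$ is integrable. So $\Gamma$ is continuous, and it tends to 0 as $|\beta|\to\infty$, uniformly for $t$ in compact subsets of $(0,\infty)$. Because $\Gamma(\beta,t)$ is a normal average of $\Gamma(\cdot,t/2)$ over intercepts, it is strictly less than 1. If the standard deviations stayed away from 0 along a subsequence, we would therefore have $\limsup E(F_j/F^*)<1$ along it. This contradicts part (a) and Fatou's lemma. ∎

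*Proof of Theorem 3.* Combine $\sigma\to0$ with (B.6) if $\lambda>2$, and with (B.5) for $i=2$ if $d\ge2$ and $\lambda>1$. ∎

Theorem 2 rests on the following lemma, which is proved in Appendix D.

**Lemma C.2.** Let $d\ge3$. Suppose that $F_j=\sum_k\alpha_k\phi_\sigma(r_k)\in\mathcal F$ has a common standard deviation $\sigma\to0$ and that $E\log F_j(X)\to\Lambda$. Put $F_j^u=\sum_k\alpha_k\phi_\sigma(r_k+\sigma u)$. Then $F_j^u(X)-F_j(X)\to0$ in probability for every real $u$.

*Proof of Theorem 2.* Lemma B.1 and Jensen's inequality give $\Lambda<\infty$. Since $-\sum_k\tau_k\log\tau_k\ge-\log\max_k\tau_k$, identity (5) shows that it suffices to prove $\max_k\tau_k\to0$ in probability.

Replace every $\sigma_k$ by $\sigma$, and write $\tilde f$ and $\tilde\tau_k$ for the resulting quantities. Then $\tilde f\ge c_jf$ and $\tau_k\le\tilde\tau_k\tilde f/(c_jf)$. The nonnegative variable $\log\{\tilde f/(c_jf)\}$ has mean tending to 0, because $E\log\tilde f\le\Lambda$. We may thus assume a common variance, retaining only the properties $\ell\to\Lambda$ and $\sigma\to0$.

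The function $F_j$ in (C.2) now has the common standard deviation $\sigma'=(\sigma^2+s^2)^{1/2}\to0$, and it converges to $F^*$. The ratio $V=f(Y\mid X)/F_j(X)$ satisfies $EV=1$ and $E\log V\to0$, so $V\to1$ in probability.

We use the following observation. Suppose that $f(Y+\sigma u\mid X)/f(Y\mid X)\to1$ in probability for each $u$. Then

$$\sum_k\tau_k\exp(-uR_k/\sigma)=e^{u^2/2}\,\frac{f(Y+\sigma u\mid X)}{f(Y\mid X)}\to e^{u^2/2}.$$

Every subsequence has a further subsequence along which this holds almost surely for all rational $u$. Along it, the distribution with masses $\tau_k$ at $R_k/\sigma$ converges to $\mathrm N(0,1)$, which has no atoms. Hence $\max_k\tau_k\to0$ in probability.

By passing to subsequences, we need consider only two cases. If $s/\sigma\to\infty$, the total variation distance between $(X,Y+\sigma u)$ and $(X,Y)$ tends to 0. Since $V\to1$, the observation applies.

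If $s/\sigma$ is bounded, Lemma C.2 lets us apply the observation to $F_j$ itself. This gives $\max_k\alpha_k\phi_{\sigma'}(r_k(X))/F_j(X)\to0$ in probability. By the Cauchy–Schwarz inequality, $r^2/\sigma'^2\le(r+s\varepsilon)^2/\sigma^2+\varepsilon^2$, so

$$\phi_\sigma(R_k)\le(\sigma'/\sigma)e^{\varepsilon^2/2}\phi_{\sigma'}(r_k(X)).$$

Together with $V\to1$, this again gives $\max_k\tau_k\to0$. ∎

## APPENDIX D: PROOF OF LEMMA C.2

Each component is a ridge around the hypersurface $\{r_k=0\}$. Steps 1 and 2 find small cubes on which the ridges sum to nearly a constant. Step 3 shows that ridges with different directions or curvatures cannot cancel each other's oscillations. Step 4 uses the fact that direction and curvature determine the width of a ridge.

Suppose that the lemma fails for some $u$. Along a subsequence, $\min(|F_j^u-F_j|,1)$ converges weakly in $L^2(\Omega)$ to a function $h$ with $Eh(X)>0$. We may also assume that $\sum_k\alpha_k\delta_{\beta_k}$ converges vaguely to a measure $\nu$ of mass at most 1. For a set $A$ of slopes, let $F_A$ and $F_A^u$ be the sums restricted to $b_k\in A$. We often omit the index $j$.

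*Step 1: The weak limit.* Let $U=\{x\in\operatorname{int}\Omega:J(x)\ne0\}$, with $J$ the $3\times3$ minor in Lemma B.1. Let $\mathcal D=\{(x,b):x\in U,\ b\ne\nabla m(x)\}$. For continuous $\chi$ with compact support in $\mathcal D$, the coarea formula gives

$$\sum_k\alpha_k\int\chi(x,b_k)\phi_\sigma(r_k)\,dx\to\int\!\!\int_{\{r_\beta=0\}}\frac{\chi(x,b)}{|\nabla r_\beta|}\,d\mathcal H^{q-1}\,\nu(d\beta)=:\int\chi\,d\mathsf P,$$

where $\mathcal H^{q-1}$ is surface measure. By (B.2), the convergence extends to bounded continuous $\chi$ whose support in $x$ is a compact subset of $U$. The components of $F^u_j$ have the same limit.

Let $\mu$ be the $x$-marginal of $\mathsf P$, with Lebesgue decomposition $\mu=\bar F\,dx+\mu_s$. We claim that $\bar F=F^*$ almost everywhere on $\{p_X>0\}$. Fatou's lemma gives $\bar F\ge F^*$ there.

For the converse, fix $L>0$ and a continuous $\chi$ with $0\le\chi\le1$ and compact support in $\mathcal D$. Put

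$$G_t(x)=\int\chi(x,b)\,\phi_t(r_\beta(x))\,1\{|r_\beta(x)|\le Lt\}\,\nu(d\beta).$$

By (C.1), $E(G_t/F^*)\le1$. As $t\to0$, $G_t\,dx$ converges weakly to a measure $\mu'$, which is $P(|\varepsilon|\le L)$ times the $x$-marginal of $\chi\mathsf P$.

If $\beta$ contributes to $G_t(x)$ and $t$ is small, then $\{r_\beta=0\}$ has area at least $t^{q-1}/C$ within distance $Ct$ of $x$, and $|\nabla r_\beta|\le C$. Hence

$$G_t(x)\le Ct^{-q}\mu\{x':|x'-x|\le Ct\}=U_t(x)+V_t(x),$$

where the two terms come from $\bar F\,dx$ and $\mu_s$. The functions $U_t$ converge locally in $L^1$, so $\min(G_t,U_t)$ has a weak $L^1$ limit point $G$. It satisfies $E(G/F^*)\le1$. Since $0\le G_t-\min(G_t,U_t)\le V_t$, we have $0\le\mu'-G\,dx\le C\mu_s$. Thus $G$ is the density of the absolutely continuous part of $\mu'$. Letting $\chi\uparrow1$ and $L\to\infty$ gives $E(\bar F/F^*)\le1$, which proves the claim.

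*Step 2: Localization.* By the differentiation theorem, we can choose a Lebesgue point $x^0\in U$ of both $h$ and $F^*1\{p_X>0\}$ with the following properties. We have $h(x^0)>0$ and $p_X(x^0)>0$. Moreover, $\mathsf P(Q\times\cdot)/|Q|$ converges weakly to $F^*(x^0)\Pi$ as cubes $Q$ centered at $x^0$ shrink, where $\Pi$ is a probability measure on $\{b\ne\nabla m(x^0)\}$.

Write $v=\nabla m(x^0)-b$, and let $m_{il}$ be the second derivatives at $x^0$. Define

$$g(b)=-v_2/v_1,\qquad\kappa(b)=-(m_{11}g^2+2m_{12}g+m_{22})/v_1.\tag{D.1}$$

A quadratic form of rank at least three does not vanish identically on any hyperplane $v^\perp$. So for each $v\ne0$, almost every rotation of the coordinates gives $v_1\ne0$ and $\kappa\ne0$. By Fubini's theorem, we can rotate so that the open set $B_0=\{b:v_1\ne0,\ \kappa\ne0\}$ has $\Pi(B_0)=1$.

Divide all weights by $F^*(x^0)$. Choose coordinate cubes $Q_j$, centered at $x^0$, that shrink sufficiently slowly. In particular, let the side of $Q_j$ divided by $\sqrt\sigma$ tend to infinity. Write $\langle\cdot\rangle$ for the average over $Q_j$. A diagonal argument gives

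$$\langle|F-1|\rangle\to0,\qquad\liminf\langle|F^u-F|\rangle>0,\tag{D.2}$$

and the measures $A\mapsto\langle F_A\rangle$ and $A\mapsto\langle F_A^u\rangle$ converge weakly to $\Pi$. For the first limit, use $|F-1|=F-1+2(1-F)_+$, Step 1, and convergence in measure to $F^*$ on $\{p_X>0\}$. We arrange the same limits on the doubled cubes $2Q_j$. In particular, $F$ is uniformly integrable with respect to their normalized volume.

Suppose that $b_k$ ranges over a compact subset of $B_0$. Components for which $|r_k|$ exceeds the side of $Q_j$ throughout $2Q_j$ contribute $o(1)$ and can be ignored. For the others, the zero set is a graph $x_1=\gamma_k(x_2,\dots,x_q)$. Uniformly on $2Q_j$,

$$r_k=\{v_{k1}+o(1)\}(x_1-\gamma_k),\quad\partial_2\gamma_k=g(b_k)+o(1),\quad\partial_2^2\gamma_k=\kappa(b_k)+o(1).\tag{D.3}$$

On each line parallel to the first coordinate vector $e_1$, component $k$ is therefore a nearly normal bump of area $\{1+o(1)\}\alpha_k/|v_{k1}|$.

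*Step 3: Separation of the ridges.* Call a set $A$ *flat* if $\langle|F_A(\cdot+\sigma ze_1)-F_A|\rangle\to0$ for every real $z$. We show that

$$A=\{b\in B_0:\ g<g_1,\ \text{or}\ g_1\le g<g_2\text{ and }\kappa<\kappa_1\}\tag{D.4}$$

is flat whenever $g_1<g_2$ and the sets $\{g=g_1\}$, $\{g=g_2\}$, and $\{\kappa=\kappa_1\}$ are $\Pi$-null.

Fix $\eta\in(0,1/3)$. Choose compact sets $A_1\subset A$ and $A_2\subset B_0\setminus A$ that avoid these three sets and whose interiors together have $\Pi$-mass greater than $1-\eta$. There is $\delta>0$ such that every $b\in A_1$ and $b'\in A_2$ satisfy

$$|g(b')-g(b)|\ge2\delta\quad\text{or}\quad\kappa(b')-\kappa(b)\ge2\delta.$$

Let $\psi=\phi1_{[-L,L]}$, with $\int\psi>1-\eta$, and put

$$\psi_k=\frac{\alpha_k}{\sigma}\psi\Big\{\frac{v_{k1}(x_1-\gamma_k)}{\sigma}\Big\},\qquad G_i=\sum_{b_k\in A_i}\psi_k,\qquad\bar G_i=\min(G_i,3).$$

For large $j$, (D.3) gives $G_1+G_2\le2F$. Integrating along lines parallel to $e_1$ and using (D.2), we obtain

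$$\langle|\bar G_1-F_A|\rangle+\langle|\bar G_1+\bar G_2-1|\rangle\le C\eta.\tag{D.5}$$

In this step $C$ depends only on $q$. Uniform integrability shows that (D.5) persists under shifts of order $\sigma$.

For a large constant $N$, let $\rho(z)=1/(|z|\log N)$ on $[-N^2,-N]$ and $\rho=0$ elsewhere. This is a probability density. Define $TG(x)=\int G(x+\sigma ze_1)\rho(z)\,dz$. The key inequality is

$$\langle\bar G_1\,T\bar G_2\rangle\le\langle\bar G_1\bar G_2\rangle+C\eta+o(1).\tag{D.6}$$

We first prove a version for one pair of ridges and then sum over pairs.

*(i) One pair.* Fix $x_3,\dots,x_q$ and regard $t=x_2/\sqrt\sigma$ as time. For $b_k\in A_1$ and $b_l\in A_2$, let $\Delta(t)=(\gamma_l-\gamma_k)/\sigma$. By (D.3), $|\Delta''|\le C_1$, and either $\Delta''\ge\delta$ throughout or $|\Delta'|\ge\delta/\sqrt\sigma$ throughout.

Up to a common constant factor, $\int\psi_k\psi_l\,dx_1$ and $\int\psi_kT\psi_l\,dx_1$ equal $\Psi(\Delta)$ and $(\rho*\Psi)(\Delta)$. Here $\Psi$ is a probability density that is bounded by $C_1$ and supported on $[-L',L']$. The constants $C_1$ and $L'$ do not depend on $j$, $k$, $l$, or $N$.

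A *passage* is a maximal time interval on which $\Delta$ is monotone and lies in $[-N^2-L',L']$, and on which it reaches $-N+L'$ or lower. We consider only passages that meet the time range of $Q_j$. They have bounded duration, so they are not cut off by the boundary of $2Q_j$, and each extends up to level $L'$. They cover the times in that range at which $(\rho*\Psi)(\Delta)>0$. We claim that, for large $N$ and then large $j$, each passage $I$ satisfies

$$\int_I(\rho*\Psi)(\Delta)\,dt\le(1+\eta)\int_I\Psi(\Delta)\,dt,\qquad|I|\sup\Psi\le C_2\int_I\Psi(\Delta)\,dt,\tag{D.7}$$

where $C_2$ does not depend on $j$, $k$, or $l$.

Let $V(y)$ be the speed $|\Delta'|$ at level $y$, and let $V_0=V(0)$. Since $dV^2/dy=2\Delta''$, there is $\eta'>0$, depending only on $\eta$ and $C_1$, such that

$$|V_0/V(y)-1|\le\eta/4\quad\text{for }|y|\le\eta'V_0^2.$$

If $|\Delta'|\ge\delta/\sqrt\sigma$, this range eventually contains the whole passage, and (D.7) follows.

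If $\Delta''\ge\delta$, then $V_0^2\ge2\delta(N-L')$, so for large $N$ the range contains $[-2L',2L']$. Hence $\int_I\Psi(\Delta)\,dt\ge(1-\eta/4)/V_0$. Levels in the range contribute at most $(1+\eta/4)/V_0$ to $\int_I(\rho*\Psi)(\Delta)\,dt$. At lower levels, $\rho*\Psi\le2/(\eta'V_0^2\log N)$, and the time spent there is at most $V_0/\delta$. Their contribution is thus at most

$$\frac{2}{\eta'\delta V_0\log N}\le\frac{\eta}{4V_0}$$

for large $N$. This proves the first inequality in (D.7). For the second, note that $|I|V_0$ is bounded. Indeed, either the whole passage lies in the range, or both $V_0$ and $|I|$ are bounded.

*(ii) All pairs.* We must allow for rare places where many ridges meet. For a sufficiently small fixed $\zeta\in(0,1)$, the value of $G_1+G_2$ at $x$ is at most twice the average of $F$ over the segment $x+[-\zeta,\zeta]\sigma e_1$. Call a time *good for $k$* if

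$$\int_{|z|\le N^2+L'+1}|F(\gamma_k+\sigma z,x_2,\dots,x_q)-1|\,dz\le\zeta,$$

and *bad* otherwise. At a good time, $G_1+G_2\le3$ on the support of $\psi_k$ and on all its translates used by $T$.

By (D.2) and Markov's inequality, the supports of the $\psi_k$ at their bad times occupy a vanishing fraction of $\frac32Q_j$. Since $G_1\le2F$, uniform integrability gives

$$|Q_j|^{-1}\int_{\frac32Q_j}\sum_{b_k\in A_1}\psi_k\,1\{\text{bad for }k\}\,dx\to0.\tag{D.8}$$

Fix $k$, and let $\mathcal T$ be the set of times at which its bump meets $Q_j$. Consider the passages, for all $l$, that meet $\mathcal T$. Together with $\mathcal T$, they lie in the set $\mathcal T^+$ of times at which the bump lies in a suitable $O(\sqrt\sigma)$ enlargement of $Q_j$.

Call a passage *spoiled* if more than a fraction $\eta/C_2$ of it is bad. A finite family of intervals has a subfamily with the same union that covers no point more than twice. The union of the spoiled passages therefore has length at most $(2C_2/\eta)|\mathcal T^+\cap\text{bad}|$. On any other passage, the second part of (D.7) shows that good times carry at least a fraction $1-\eta$ of $\int_I\Psi(\Delta)\,dt$.

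Apply the first part of (D.7) to the unspoiled passages, and use $TG_2\le3$ at good times in the spoiled ones. With $\mathsf a_k=\int\psi_k\,dx_1$, this gives

$$\int_{\mathcal T\cap\text{good}}\!\int\psi_kTG_2\,dx_1dt\le\frac{1+\eta}{1-\eta}\int_{\mathcal T^+\cap\text{good}}\!\int\psi_kG_2\,dx_1dt+\frac{6C_2}{\eta}\mathsf a_k|\mathcal T^+\cap\text{bad}|.$$

Sum over $k$, integrate over $x_3,\dots,x_q$, and multiply by $\sqrt\sigma/|Q_j|$. By (D.8), the last term is $o(1)$ and the left side is at least $\langle\bar G_1T\bar G_2\rangle-o(1)$. On the right, $\sum_k\psi_k1\{\text{good for }k\}G_2\le\bar G_1\bar G_2\le9$, and the enlargement of $Q_j$ has negligible relative volume. This proves (D.6).

*(iii) Flatness.* By (D.5), we may replace $\bar G_2$ by $1-\bar G_1$ in (D.6), which gives

$$\langle\bar G_1^2\rangle-\langle\bar G_1T\bar G_1\rangle\le C\eta+o(1).$$

Jensen's inequality gives $\langle(T\bar G_1)^2\rangle\le\langle\bar G_1^2\rangle+o(1)$. Hence

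$$\langle(\bar G_1-T\bar G_1)^2\rangle\le C\eta+o(1).$$

A shift by $\sigma ze_1$ changes $T\bar G_1$ by at most $6|z|/(N\log N)$, which is below $\eta$ for large $N$. Together with (D.5), this yields

$$\limsup\langle|F_A(\cdot+\sigma ze_1)-F_A|\rangle\le C\sqrt\eta.$$

Since $\eta$ was arbitrary, $A$ is flat.

*Step 4: Conclusion.* Taking differences of sets (D.4) shows that each cell $\{b\in B_0:g_1\le g<g_2,\ \kappa_1\le\kappa<\kappa_2\}$ with $\Pi$-null boundary levels is flat. By (D.1), $v_1$ is a continuous nonzero function of $(g,\kappa)$ on $B_0$. We can therefore choose finitely many disjoint cells of this kind, of total mass greater than $1-\eta$, such that on each cell $A$ the value $v_1$ is within a factor $1\pm\eta$ of a constant $v_A$. For $b_k\in A$,

$$r_k(x+\sigma ue_1/v_A)=r_k(x)+\sigma u\{1+O(\eta)\}.$$

Integration along lines parallel to $e_1$ gives

$$\langle|F_A^u-F_A(\cdot+\sigma ue_1/v_A)|\rangle\le C\eta\,\Pi(A)+o(1),$$

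where $C$ depends only on $u$ and $q$. Now use flatness and sum over the cells. The remaining slopes contribute at most $2\eta+o(1)$. Thus $\limsup\langle|F^u-F|\rangle\le C\eta$ for every $\eta$, contradicting (D.2). ∎

## APPENDIX E: PROOF OF THEOREM 4

We show that population fits with $S=\{1,2\}$ and $K\le1/s$ satisfy $\sigma\le C/K$. We may take $K$ large, because $\sigma$ is always bounded. Put $L=\log K$.

Up to an additive constant, $r_\beta(x)=(x_1-b_2)(x_2-b_1)$. If $|b_1|,|b_2|\le2$, the density of this product at $t$ is at most $2\log_+(9/|t|)$. Otherwise it is at most 1. Hence every candidate mixture satisfies

$$\ell\le\log Ef\le\log\{2\log_+(1/\sigma)+C\}.\tag{E.1}$$

For a lower bound, take the tangent planes at independent uniform points $Z_1,\dots,Z_K$, with equal weights and standard deviation $1/K$. Then

$$f=\sum_k\phi[K\{(X_1-Z_{k1})(X_2-Z_{k2})+s\varepsilon\}].$$

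Condition on $(X,\varepsilon)$, and let $D$ be the distance from $X$ to the boundary of the square. The product has density at least $2\log(D^2/|t|)$ at $t$. Since $Ks\le1$, the conditional mean $\mu$ of $f$ satisfies

$$\mu\ge2L-W,\qquad W=C(1+|\log D|+|\varepsilon|).$$

The summands are independent and lie in $[0,1]$. So $f$ has conditional variance at most $\mu$, and the conditional probability of $\{f<\mu/2\}$ is at most $e^{-\mu/8}$. Moreover,

$$\log f\ge-C-\varepsilon^2-\Big(K\min_k|X_1-Z_{k1}|\Big)^2.$$

The quantity in parentheses has exponential tails, so the negative part of $\log f$ has conditional $L^2$ norm at most $CW^2$. Use $\log y\ge(y-1)-(y-1)^2$ when $y=f/\mu\ge1/2$, and the Cauchy–Schwarz inequality otherwise. This gives

$$E(\log f\mid X,\varepsilon)\ge\log\mu-1/\mu-e^{-\mu/16}(\log_+\mu+CW^2).$$

If $W\le L$, the right side is at least $\log(2L)-CW^3/L$. If $W>L$, the same lower bound follows from $E(\log f\mid X,\varepsilon)\ge-CW^2$. Since $EW^3<\infty$, some choice of tangent planes achieves $\ell\ge\log(2L)-C/L$. Comparison with (E.1) gives $\sigma\le C/K$ at every population fit.

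By (B.4), these fits have $M_\lambda\le-2(1-\lambda)\log K+C$. Taking $\lambda=1$ proves the first assertion.

Finally, let $\lambda<1$. At a population fit of any candidate, (B.6) gives $\omega_2(\sigma)\le C\log(eK)$. Then (B.5) with $i=2$ gives

$$M_\lambda\ge-2(1-\lambda)\log K-2\log\log(eK)-C.$$

By (6), with probability tending to 1 we have $\hat K_\lambda^{1-\lambda}\log(e\hat K_\lambda)\ge\bar K^{1-\lambda}/C$. This implies the second assertion. ∎

## REFERENCES

Bang, T. (1951), "A Solution of the 'Plank Problem'," *Proceedings of the American Mathematical Society*, 2, 990–993.

Baudry, J.-P. (2015), "Estimation and Model Selection for Model-Based Clustering With the Conditional Classification Likelihood," *Electronic Journal of Statistics*, 9, 1041–1077.

Bauer, D. J., and Curran, P. J. (2004), "The Integration of Continuous and Discrete Latent Variable Models: Potential Problems and Promising Opportunities," *Psychological Methods*, 9, 3–29.

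Biernacki, C., Celeux, G., and Govaert, G. (2000), "Assessing a Mixture Model for Clustering With the Integrated Completed Likelihood," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 22, 719–725.

Bierstone, E., and Milman, P. D. (1988), "Semianalytic and Subanalytic Sets," *Publications Mathématiques de l'IHÉS*, 67, 5–42.

Dumont, T. (2022), "Adaptive Clustering by Minimization of the Mixing Entropy Criterion," arXiv:2203.11517.

Hathaway, R. J. (1985), "A Constrained Formulation of Maximum-Likelihood Estimation for Normal Mixture Distributions," *The Annals of Statistics*, 13, 795–800.

——— (1986), "Another Interpretation of the EM Algorithm for Mixture Distributions," *Statistics & Probability Letters*, 4, 53–56.

Li, J. Q. (1999), "Estimation of Mixture Models," doctoral dissertation, Yale University.

Lindsay, B. G. (1983), "The Geometry of Mixture Likelihoods: A General Theory," *The Annals of Statistics*, 11, 86–94.

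Naik, P. A., Shi, P., and Tsai, C.-L. (2007), "Extending the Akaike Information Criterion to Mixture Regression Models," *Journal of the American Statistical Association*, 102, 244–254.

Nguyen, H. D., and Nguyen, T. (2025), "Modifications of the BIC for Order Selection in Finite Mixture Models," arXiv:2506.20124.

van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge, U.K.: Cambridge University Press.
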